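\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage{times}

\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RP}{\ensuremath{\mathsf{RP}}}
\newcommand{\PS}{\ensuremath{\mathsf{PS}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Stronger Impossibility Results for Maximin Secure\\ Random Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

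\begin{document}

\begin{titlepage}
\maketitle

\begin{abstract}
Suppose that $n$ players with ordinal preferences must assign $m\ge n$ items among themselves over a broadcast channel, with no trusted setup. A protocol is maximin secure if corrupted players cannot worsen the item distribution of an honest player. Chan, Wen, Xie and Xue proved that, for $m=n\ge4$, no bounded-round protocol combines ordinal efficiency, strong equal treatment and maximin security against fail-stop adversaries. We strengthen their theorem in two directions.

First, in the same setting and with no bound on the rounds, ordinal efficiency and maximin security force extreme unfairness. On some profile, a player has no chance at any of its top $\lfloor n/4\rfloor$ items, while another player with the same top $\lfloor n/4\rfloor$ list gets one of them with probability more than $1/2$.

Second, against Byzantine adversaries corrupting up to $n-1$ players, ordinal efficiency can be weakened to stability (ex-post Pareto efficiency). If $m>n\ge12$, no stable mechanism with strong equal treatment has a maximin secure protocol. If $m=n$, any such protocol needs $2^{\Omega(\sqrt n)}$ rounds in expectation.

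We also settle their question about random priority. It has a one-round maximin secure protocol against fail-stop adversaries, and for $n\ge4$ it has none against Byzantine adversaries.

\medskip
\noindent\textbf{Keywords:} random assignment, maximin security, Byzantine adversaries, random priority
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}
\label{sec:intro}

This paper is about the limits of distributed protocols for the \emph{ordinal assignment problem}~\cite{HZ79,BM01}. Each of $n$ players ranks $m\ge n$ items and is to receive one of them. A \emph{mechanism} turns the rankings into a lottery over assignments. It is usually judged on three counts.

\begin{compactitem}
\item \emph{Efficiency.} A mechanism is \emph{stable} if no assignment that it outputs admits a Pareto improvement. It is \emph{ordinally efficient} if even the lottery admits no improvement, in the sense of stochastic dominance.
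\item \emph{Fairness.} Under \emph{weak equal treatment}, players with the same ranking have the same item distribution. Under \emph{strong equal treatment}, players whose rankings begin in the same way have the same chances at the items of the common prefix.
\item \emph{Truthfulness.} No player should gain by misreporting its ranking.
\end{compactitem}

Both classical mechanisms satisfy strong equal treatment. \emph{Random priority} (\RP) lets the players pick in a uniformly random order, and is stable and truthful~\cite{AS98}. \emph{Probabilistic serial} (\PS) is ordinally efficient~\cite{BM01}.

\medskip
\noindent\textbf{Drawing the Lottery without an Authority.}
If nobody is trusted to draw the lottery, the players have to run a protocol, and some of them may be corrupted. A \emph{fail-stop} adversary can silence corrupted players at moments of its choice. A \emph{Byzantine} adversary controls them completely. By Cleve's theorem~\cite{Cleve86}, a dishonest majority can bias even one coin. Game-theoretic notions of security~\cite{CGLPS18} therefore allow bias that does no harm. A protocol is \emph{maximin secure} if, under any attack, each honest player's item distribution dominates the one that it has in the honest execution.

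\medskip
\noindent\textbf{What Is Known.}
Chan, Wen, Xie and Xue~\cite{CWXX23} brought this notion to the assignment problem. Their main theorem, which to our knowledge has not been improved, is the following.

\begin{fact}[{\cite[Theorems 1.1 and 4.1]{CWXX23}}]
\label{fact:cwxx}
For $m=n\ge4$, a bounded-round protocol that is maximin secure against fail-stop adversaries cannot realize an ordinally efficient mechanism with strong equal treatment.
\end{fact}

They also showed that the conflict disappears, for fail-stop adversaries, when ordinal efficiency is relaxed to stability. They left three questions open. Does \RP{} have a maximin secure protocol? Are maximin security and strong equal treatment compatible with truthfulness? Are they compatible with \emph{uniform dominance}, the guarantee of doing at least as well as with a uniformly random item?

\subsection{Technical Challenges}

Fact~\ref{fact:cwxx} is proved on a four-player profile where the two axioms leave only one lottery, a fair coin between two assignments. Cleve's theorem then applies directly. Weaker axioms raise two difficulties.

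\medskip
\noindent\textbf{The Lottery Is Not Determined.}
A stable mechanism may resolve a conflict between players with different favorites in any way, and may correlate these decisions across items. We therefore need a constraint that every secure protocol obeys. Ours says that two statistics of the outcome are uncorrelated when they are protected, in a suitable sense, by disjoint sets of players. Applied recursively, it makes the lotteries within many groups of players mutually independent. Independence forces conflicts between the groups. We arrange the groups so that, however these conflicts are resolved, there are two protected events that both occur with positive probability but exclude each other.

\medskip
\noindent\textbf{Every Item Must Go Somewhere.}
When $m=n$, an item that nobody asks for still has to be assigned. This can displace players elsewhere, and the resulting slack weakens the protection of our two events. We use a block design in which displacement is exponentially rarer than the events themselves. This gives a lower bound on the number of rounds.

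\subsection{Our Contributions}

All results are for the model of~\cite{CWXX23}: synchronous broadcast, ideal commitments, a rushing adversary and no trusted source of randomness. We require only that protocols terminate with probability one.

Our first theorem keeps the adversary and the efficiency notion of Fact~\ref{fact:cwxx}, and shows how little fairness survives.

\begin{theorem}[Ordinal Efficiency Forces Exclusion]
\label{th:exclusion}
Let $m=n\ge4$ and $k=\lfloor n/4\rfloor$. Suppose that an ordinally efficient mechanism is realized by a protocol that is maximin secure against fail-stop adversaries corrupting up to $\lceil n/2\rceil$ players. Then, on some profile, two players have the same top $k$ items in the same order, and they receive one of these items with probabilities $0$ and more than $\frac12$, respectively.
\end{theorem}

This implies Fact~\ref{fact:cwxx} and removes its bound on the rounds. It also rules out every multiplicative relaxation of strong equal treatment, and every additive relaxation by at most $\frac12$ on the probabilities of common prefixes. Likewise, ordinal efficiency and maximin security are incompatible with any positive fraction of the uniform dominance guarantee.

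Our main theorem weakens ordinal efficiency to stability. In view of the positive result of~\cite{CWXX23}, this requires a stronger adversary.

\begin{theorem}[Impossibility Result for Stable Mechanisms]
\label{th:stable}
Let $\Pi$ be a protocol that realizes a stable mechanism with strong equal treatment. Consider Byzantine adversaries corrupting up to $n-1$ players.
\begin{compactenum}[(a)]
\item If $m>n\ge12$, then $\Pi$ is not maximin secure. Moreover, if $\Pi$ has at most $r$ rounds and is $(1-\epsilon)$-maximin secure, then $\epsilon=\Omega(r^{-3})$.
\item If $m=n$ and $\Pi$ is maximin secure, then on some profile its honest execution takes $2^{\Omega(\sqrt n)}$ rounds in expectation.
\end{compactenum}
\end{theorem}

The attacks are mild: corrupted players choose their own random tapes, and then follow the protocol until they abort. This small extra power also decides the status of random priority.

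\begin{theorem}[Random Priority]
\label{th:rp}
Let $m\ge n$, and allow up to $n-1$ corrupted players.
\begin{compactenum}[(a)]
\item \RP{} is realized by a one-round protocol, without cryptography and with $O(n^2\log n)$ bits per player, that is maximin secure against fail-stop adversaries.
\item If $n\ge4$, no stable and truthful mechanism with weak equal treatment is realized by a protocol that is maximin secure against Byzantine adversaries. In particular, \RP{} is not.
\end{compactenum}
\end{theorem}

We note three consequences.
\begin{compactitem}
\item \RP{} satisfies strong equal treatment, truthfulness and uniform dominance. So part~(a) answers all three questions of~\cite{CWXX23} affirmatively for fail-stop adversaries, the setting of their maximin theorems.
\item For $m=n\le3$, \RP{} is ordinally efficient~\cite{BM01}. So Theorem~\ref{th:exclusion} needs $n\ge4$.
\item The fail-stop model is motivated in~\cite{CWXX23} by trusted hardware or verifiably generated randomness. Parts (a) and (b) show that some assumption that stops players from choosing their own tapes is necessary.
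\end{compactitem}

Finally, Theorem~\ref{th:stable} does need the strong form of equal treatment. Proposition~\ref{prop:weak} achieves the weak form, together with ordinal efficiency, against Byzantine adversaries.

\medskip
\noindent\textbf{Paper Organization.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:blocks} develops the common tools. Section~\ref{sec:failstop} proves Theorem~\ref{th:exclusion}. Section~\ref{sec:byz} proves Theorems~\ref{th:stable} and~\ref{th:rp}(b). The protocols are in Section~\ref{sec:protocols}, and open problems are in Section~\ref{sec:conclusion}.

\subsection{Other Related Work}

Agrawal and Prabhakaran~\cite{AP13} extended Cleve's theorem from a common coin to correlated outputs of two parties. Chung et al.~\cite{CGLPS18} introduced maximin fairness for multi-party coin tossing, and separated fail-stop from malicious adversaries by a three-party version of Cleve's argument. Our Lemma~\ref{lemma:decor} adapts these arguments to two different statistics with one-sided guarantees. What is new here is its recursive use and the assignment instances to which it is applied.

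Later work on game-theoretic fairness treats coalition thresholds~\cite{WAS22}, many-sided coins~\cite{TWS24} and arbitrary preferences under coalition-proofness~\cite{ZW25}. Maximin security has also been studied for leader election~\cite{CCWS21} and for approximating the Shapley value~\cite{CKX25}.

Our protocol for \RP{} uses \emph{permutation-fair dice}, whose existence is known; see Ford et al.~\cite{FGHP23} and Gaven\v{c}iak et al.~\cite{GHR26}. We claim no new result about such dice.

\section{Preliminaries}
\label{sec:prelim}

Write $\N$ for the set of $n$ players, $\M$ for the set of $m\ge n$ items, and $[k]=\{1,\dots,k\}$. A \emph{profile} gives each player a strict order on $\M$. An \emph{assignment} is an injection from $\N$ to $\M$. A mechanism maps each profile to a distribution over assignments. Its \emph{matrix} $P$ records the probability $P(i,j)$ that player $i$ gets item $j$. One item distribution \emph{dominates} another for player $i$ if, for every $\ell$, it puts at least as much mass on the top $\ell$ items of $i$.

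\medskip
\noindent\textbf{Protocols.}
The profile is public, and the players have independent private random tapes. In each round, each player broadcasts a message computed from its tape and the transcript of earlier rounds. Ideal commitments are available. The transcript determines when the protocol stops and which assignment it outputs. Whenever some player is honest, the protocol must stop with probability one; an \emph{$r$-round} protocol must stop within $r$ rounds. A protocol \emph{realizes} a mechanism if the output of the honest execution has the prescribed distribution.

\medskip
\noindent\textbf{Adversaries.}
An adversary sees the tapes of the players that it corrupts. It is \emph{rushing}: in each round, it acts after seeing the honest messages. A fail-stop adversary may only make corrupted players abort, that is, fall silent for good. A Byzantine adversary may make them do anything.

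By an \emph{attack} by a set $C\subsetneq\N$ we mean a randomized strategy that chooses the tapes of $C$ at the start and is fail-stop afterwards. Attacks are special Byzantine strategies, and honest behavior counts as an attack. Under an attack, an ideal commitment is just a fixed symbol, possibly followed later by the committed value. Hence an execution is a function of the honest tapes and the attacker's coins.

\subsection{Properties of Mechanisms}

\begin{definition}[Efficiency]
An assignment is \emph{stable} if no other assignment is at least as good for every player. A matrix is \emph{ordinally efficient} if no other matrix of a random assignment dominates it for every player. A mechanism has either property if its outputs have it on every profile.
\end{definition}

An ordinally efficient mechanism is stable, since improving an assignment in the support improves the matrix.

\begin{definition}[Fairness and Truthfulness]
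A mechanism satisfies \emph{strong equal treatment} if, for every $\ell$, two players who have the same top $\ell$ items in the same order get each of those items with the same probability. \emph{Weak equal treatment} asks this only for $\ell=m$. A mechanism is \emph{truthful} if a player's distribution under its true order always dominates its distribution under any other report.
\end{definition}

In a \emph{serial dictatorship}, the players are ordered and each in turn takes its best remaining item.

\begin{fact}[\cite{AS98}]
\label{fact:sd}
Every stable assignment is the outcome of a serial dictatorship.
\end{fact}

\begin{proof}
We recall the argument, which works for all $m\ge n$. In a stable assignment, every player's favorite item is assigned. Let each player point to the holder of its favorite. Some cycle arises, and by stability it has length one. Put that player first, remove it and its item, and repeat.
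\end{proof}

\subsection{Security of Protocols}

\begin{definition}[Maximin Security~\cite{CWXX23}]
A protocol is \emph{$(1-\epsilon)$-maximin secure} against a class of adversaries if the following holds for every profile, adversary in the class, honest player $i$ and $\ell\in[m]$. The probability that $i$ gets one of its top $\ell$ items is at least $1-\epsilon$ times that probability in the honest execution. For $\epsilon=0$ the protocol is \emph{maximin secure}.
\end{definition}

\section{Building Blocks}
\label{sec:blocks}

\subsection{Protected Statistics Are Uncorrelated}

Fix a protocol and a profile. A \emph{statistic} is a function from assignments to $[0,1]$, evaluated at the output of the protocol.

\begin{lemma}[Decorrelation]
\label{lemma:decor}
Partition $\N$ into sets $A,B,C$, with $A$ and $B$ non-empty, and fix an attack $S$ by $C$. Let $f,g$ be statistics, $x,y\in[0,1]$ and $\delta\ge0$. Assume the following.
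\begin{compactenum}[(i)]
\item $\E[f]\le x+\delta$ under every attack by $B\cup C$, and $\E[g]\le y+\delta$ under every attack by $A\cup C$.
\item $\E[f]\ge x-\delta$ whenever $A$ is honest, $C$ follows $S$, and $B$ is honest until it aborts in a fixed round. Symmetrically, $\E[g]\ge y-\delta$ with the roles of $A$ and $B$ exchanged.
\end{compactenum}
Consider the \emph{base execution}, in which $A$ and $B$ are honest and $C$ follows $S$, and let $\tau$ be its number of rounds. In this execution, for every integer $r\ge0$,
\[
\bigl|\E[fg]-xy\bigr|\le(4r+4)\delta+\Pr[\tau>r].
\]
If $C=\emptyset$, then (i) is needed only for fail-stop adversaries.
\end{lemma}

\begin{proof}
Sample the tapes of $A$ and $B$ and the coins of $S$ once. Let $f_t$ be the value of $f$ when $A$ is honest, $C$ follows $S$, and $B$ sends its messages of rounds $1,\dots,t$ only. Define $g_t$ in the same way, with $A$ stopping after round $t$. These executions agree with the base execution through round $t$. Thus $f_t$ can be computed from the tapes of $A$, the coins of $S$ and the messages of $B$ in the first $t$ rounds. The symmetric statement holds for $g_t$. By (i) and (ii),
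\begin{equation}
\label{eq:means}
|\E[f_t]-x|\le\delta\qquad\text{and}\qquad|\E[g_t]-y|\le\delta .
\end{equation}

\emph{One round.} Let $t\ge1$, and let $w$ be either $g_t$ or $1-g_t$. Consider the following attack by $B\cup C$, in which $C$ follows $S$ throughout. The attacker follows the base execution until it sees the round-$t$ messages of $A$, and computes $w$. With probability $w$, the players of $B$ send their round-$t$ messages and then abort. Otherwise they abort at once. The expectation of $f$ is then $\E[f_{t-1}]+\E[w(f_t-f_{t-1})]$. For $w=g_t$, (i) and \eqref{eq:means} give $\E[g_t(f_t-f_{t-1})]\le2\delta$. For $w=1-g_t$, the expectation equals $\E[f_t]-\E[g_t(f_t-f_{t-1})]$, which gives the opposite bound. So
\[
\bigl|\E[g_t(f_t-f_{t-1})]\bigr|\le2\delta .
\]
The attacks by $A\cup C$ with weights $f_{t-1}$ and $1-f_{t-1}$ give $|\E[f_{t-1}(g_t-g_{t-1})]|\le2\delta$ in the same way. Adding the two bounds,
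\begin{equation}
\label{eq:step}
\bigl|\E[f_tg_t]-\E[f_{t-1}g_{t-1}]\bigr|\le4\delta .
\end{equation}

\emph{The start.} If $C=\emptyset$, the attacks above are fail-stop, and $f_0$ and $g_0$ are independent. Otherwise let $w$ be $g_0$ or $1-g_0$, and let $B\cup C$ attack as follows. Sample the tapes of $B$ and the coins of $S$, and compute $w$. Keep the coins of $S$ with probability $w$, and otherwise replace them by fresh ones. Then run $S$, with $B$ silent from the start. The expectation of $f$ is
\[
\E[wf_0]+(1-\E[w])\,\E[f_0]=\E[f_0]+\Cov(w,f_0).
\]
By (i) and \eqref{eq:means}, $|\Cov(f_0,g_0)|\le2\delta$. In both cases, \eqref{eq:means} now yields $|\E[f_0g_0]-xy|\le4\delta$.

Summing \eqref{eq:step} gives $|\E[f_rg_r]-xy|\le(4r+4)\delta$. When $\tau\le r$, the product $f_rg_r$ is the value of $fg$ in the base execution, and the lemma follows.
\end{proof}

Say that a set $H$ of players \emph{pins $f$ to $x$ within $\delta$} if $|\E[f]-x|\le\delta$ under every attack by $\N\setminus H$. Since Lemma~\ref{lemma:decor} allows an arbitrary attack $S$, it can be iterated.

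\begin{corollary}[Products Are Pinned]
\label{cor:product}
Suppose that pairwise disjoint non-empty sets $H_1,\dots,H_k$ pin statistics $h_1,\dots,h_k$ to $x_1,\dots,x_k\in[0,1]$, respectively, within $\delta$. Then $\bigcup_iH_i$ pins $\prod_ih_i$ to $\prod_ix_i$ exactly if $\delta=0$, and within $(4r+4)^{\lceil\log_2k\rceil}\delta$ if the protocol is an $r$-round protocol.
\end{corollary}

\begin{proof}
For $k=2$, apply Lemma~\ref{lemma:decor} with $A=H_1$, $B=H_2$ and any attack $S$ by the other players. If $\delta=0$, let $r\to\infty$. For larger $k$, split the factors into two groups of size at most $\lceil k/2\rceil$ and use induction.
\end{proof}

\subsection{Profiles with Reserved Items}

\begin{definition}[Class Profile]
In a \emph{class profile}, the players are divided into \emph{classes} and \emph{padding players}. Each class has its own \emph{reserved} items, fewer than it has members. Each padding player has one reserved item, which it ranks first. All other items are \emph{public}. A class member ranks the reserved items of its class first, in an order common to the class. It ranks the public items next, and all other items last.
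\end{definition}

\begin{lemma}[Reserved Items Go to Their Owners]
\label{lemma:class}
In a stable assignment for a class profile, every reserved item goes to the class or padding player for which it is reserved. The remaining players get public items.
\end{lemma}

\begin{proof}
Write the assignment as a serial dictatorship, and let $R$ be the number of reserved items. Suppose that some player takes an item reserved for others, and consider the first such player. It must be a class member that finds its class's items taken by classmates, and all $m-R$ public items gone. Each earlier taker of a public item also found its class's items taken by classmates. At most $n-R$ players can be in that position, so $m-R+1\le n-R$. This contradicts $m\ge n$.

So nobody takes an item reserved for others. Each padding player then takes its own item, and the earliest members of each class take the items of that class.
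\end{proof}

\section{Impossibility Result against Fail-Stop Adversaries}
\label{sec:failstop}

We prove Theorem~\ref{th:exclusion} on the following profile. For $n=4$ it is the instance of~\cite[Example 4.2]{CWXX23}, up to the order of each player's last two items.

\begin{example}[Two Classes]
\label{ex:two}
Let $m=n$ and $k=\lfloor n/4\rfloor$. There are two classes, $\{a_1,\dots,a_{2k}\}$ and $\{b_1,\dots,b_{2k}\}$, with $k$ reserved items each, and $n-4k$ padding players. The public items are $p_1,\dots,p_{2k}$. The best public item of both $a_j$ and $b_j$ is $p_j$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{th:exclusion}]
Split $\N$ into sets $A$ and $B$ of size at most $\lceil n/2\rceil$, containing the first and the second class respectively. Let $X_j$ and $Y_j$ indicate that $a_j$ and $b_j$, respectively, get one of their top $k$ items. Let $x_j$ and $y_j$ be their expectations in the honest execution.

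Every assignment has $\sum_jX_j\le k$, and Lemma~\ref{lemma:class} gives $\sum_jx_j=k$. Under a fail-stop adversary corrupting $B$, maximin security gives $\E[X_j]\ge x_j$ for all $j$. Hence $\E[X_j]=x_j$ for all $j$. In the same way, $\E[Y_j]=y_j$ when $A$ is corrupted. Lemma~\ref{lemma:decor}, with $C=\emptyset$, $\delta=0$ and $r\to\infty$, shows that $\E[X_jY_j]=x_jy_j$ in the honest execution.

Suppose that all $x_j$ and $y_j$ are positive. Then, for each $j$, with positive probability both $a_j$ and $b_j$ get reserved items. Since $m=n$, the item $p_j$ then goes to another class member. So there are an index $\varphi(j)\ne j$ and a player $i_j\in\{a_{\varphi(j)},b_{\varphi(j)}\}$ with $P(i_j,p_j)>0$.

The map $\varphi$ has a cycle. For every $j$ on it, move the same small amount of probability in row $i_j$ from $p_j$ to $p_{\varphi(j)}$. All row and column sums are preserved, so the result is again the matrix of a random assignment. Each of these players moves probability to its best public item. This contradicts ordinal efficiency.

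Hence some class member gets one of its top $k$ items with probability $0$. Its $2k-1$ classmates share those $k$ items, so one of them has probability at least $k/(2k-1)>\frac12$.
\end{proof}

\section{Impossibility Results against Byzantine Adversaries}
\label{sec:byz}

We begin with Theorem~\ref{th:rp}(b), which shows the obstruction in its simplest form. A lottery between two players sends the loser to compete with one of two bystanders. The two bystanders never both lose, yet their losses have to be uncorrelated.

\subsection{Truthful Mechanisms}

\begin{example}[Two Bystanders]
\label{ex:four}
Players $1,\dots,4$ rank four items $u,p,p',z$ above all others, as follows:
\begin{align*}
1&:\ u\succ p\succ z\succ p', & 3&:\ p\succ z\succ p'\succ u,\\
2&:\ u\succ p'\succ z\succ p, & 4&:\ p'\succ z\succ p\succ u.
\end{align*}
The other players have distinct favorites outside these four items. Every serial dictatorship gives them their favorites, however players $1,\dots,4$ order the four items.
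\end{example}

\begin{proof}[Proof of Theorem~\ref{th:rp}(b)]
By Fact~\ref{fact:sd}, a stable assignment gives players $(1,2,3,4)$ one of
\[
(u,p',p,z),\qquad(u,z,p,p'),\qquad(p,u,z,p'),\qquad(z,u,p,p').
\]
Let $f$ indicate that player 3 does not get $p$, and let $g$ indicate that player 4 does not get $p'$. Let $x$ and $y$ be their honest expectations. Note that $fg=0$ on stable assignments.

Suppose that the protocol is maximin secure. We apply Lemma~\ref{lemma:decor} with $A=\{3\}$, $B=\{4\}$, honest $S$ and $\delta=0$. Condition (i) is the security of players 3 and 4. For (ii), at most two of the players $1,2,3$ hold an item of $\{u,p\}$, so every assignment satisfies
\[
f\ \ge\ \one[\text{1 gets $u$ or $p$}]+\one[\text{2 gets $u$}]-1 .
\]
Equality holds on the four stable assignments. The security of players 1 and 2 therefore gives $\E[f]\ge x$ when player 4 aborts. The case of $g$ is symmetric. Letting $r\to\infty$, we get $xy=0$.

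By symmetry, assume that $x=0$, so that player 3 always gets $p$. Change the order of player 3 to that of player 1. By truthfulness, player 3 now always gets $u$ or $p$. By equal treatment so does player 1, and hence player 2 never gets $u$. Next change the order of player 2 to that of player 1. By truthfulness, player 2 still never gets $u$, and by equal treatment neither do players 1 and 3. But in every serial dictatorship the earliest of these three players takes $u$, a contradiction.
\end{proof}

\subsection{Instances from Block Designs}

Without truthfulness, a mechanism can escape Example~\ref{ex:four} by always favoring the bystanders. In the next instances, every class is both a source of competitors and a bystander, so the mechanism cannot favor them all.

Let $d\ge2$ and $s\ge\max\{d,3\}$. A \emph{$(d,s)$-design} consists of a set $V$ of \emph{points} and a family of $d$-subsets of $V$, called \emph{blocks}. Each point lies in exactly $s$ blocks, and any two points lie together in at most one block. The number of blocks is $K=|V|s/d\ge|V|$.

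\begin{example}[Design Profile]
\label{ex:design}
Given a $(d,s)$-design and $m\ge n\ge dK$, form the following class profile. Each block $c$ gives a class $\{(c,v):v\in c\}$ with $d-1$ reserved items. There are $n-dK$ padding players. The $K+m-n$ public items are the points of $V$ and $K-|V|+m-n$ \emph{spare} items. Among the public items, player $(c,v)$ ranks $v$ first, then the spare items, and then the other points.
\end{example}

In any assignment, we say that $(c,v)$ \emph{claims} $v$ if it gets no reserved item of its class.

\begin{lemma}[Claims in Stable Assignments]
\label{lemma:claims}
In a stable assignment, each class has exactly one claimant. If at most $m-n$ points are unclaimed, then every claimed point goes to one of its claimants.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:class}, each class has one claimant, and the $K$ claimants are exactly the holders of public items. Write the assignment as a serial dictatorship. If a claimed point goes to none of its claimants, then it was taken by a claimant of another point. Consider the first claimant that takes a point other than its own. All spare items are gone at its turn. This player and the holders of the spare items each found their own point taken, and by our choice it was taken by an earlier claimant of the same point. So the number of distinct claimed points is at most
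\[
K-(K-|V|+m-n+1)=|V|-(m-n)-1 .\qedhere
\]
\end{proof}

\noindent\textbf{Standing Assumptions.}
Fix a design profile. Let $\Pi$ realize a stable mechanism with strong equal treatment, and let it be $(1-\epsilon)$-maximin secure against Byzantine adversaries. We treat two cases together.
\begin{compactitem}
\item \emph{Exact case:} $\epsilon=0$. Here $r\ge0$ is any integer, and $\eta:=0$.
\item \emph{Bounded case:} $\Pi$ is an $r$-round protocol. Here $\eta:=d\epsilon(4r+4)^{\lceil\log_2s\rceil}$.
\end{compactitem}
Let $\tau$ be the number of rounds of the honest execution, and let $q:=1-1/d$.

\medskip
\noindent\textbf{Statistics.}
For $v\in c$, let $L_{c,v}$ indicate that $(c,v)$ claims $v$, and let $G_{c,v}$ indicate that it gets $v$. With $b$ ranging over blocks, define
\begin{align*}
Z_v&=\prod_{b\ni v}(1-L_{b,v}), & W_v&=1-Z_v-\sum_{b\ni v}G_{b,v},\\
Z_{c,v}&=\prod_{b\ni v,\ b\ne c}(1-L_{b,v}), & F_{c,v}&=1-Z_{c,v}-\sum_{b\ni v,\ b\ne c}G_{b,v}.
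\end{align*}
Call the classes $b\ni v$ with $b\ne c$ the \emph{rivals} of $c$ at $v$. On every assignment, $W_v$ indicates that $v$ is claimed but goes to no claimant. Similarly, $F_{c,v}$ indicates that some rival claims $v$ but no rival claimant of $v$ gets it. We have
\begin{equation}
\label{eq:identity}
F_{c,v}-W_v=Z_v-Z_{c,v}+G_{c,v}.
\end{equation}
In the honest execution, put $x_{c,v}:=\E[F_{c,v}]$ and $\lambda:=\max_v\E[W_v]$.

\begin{lemma}[Claims Are Independent]
\label{lemma:indep}
Consider a product of at most $s$ factors of the form $L_{c,v}$ or $1-L_{c,v}$, taken from distinct classes. The union of these classes pins it within $\eta$ to the corresponding product of the numbers $1/d$ and $q$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:claims} and strong equal treatment, $\E[L_{c,v}]=1/d$ in the honest execution. If class $c$ is honest, then security for the top $d-1$ items gives $\E[L_{c,v}]\le1/d+\epsilon$ for all $v\in c$. Every assignment has $\sum_{v\in c}L_{c,v}\ge1$, so also $\E[L_{c,v}]\ge1/d-(d-1)\epsilon$. Thus class $c$ pins $L_{c,v}$ to $1/d$, and $1-L_{c,v}$ to $q$, within $d\epsilon$. Now apply Corollary~\ref{cor:product}.
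\end{proof}

The next two lemmas conflict. The first says that no class can often defeat its rivals at two different points. The second says that some class must.

\begin{lemma}[No Class Prevails Twice]
\label{lemma:upper}
For every block $c$ and distinct points $v,v'\in c$,
\[
x_{c,v}\,x_{c,v'}\le(4r+6)(\lambda+2s\eta)+\Pr[\tau>r].
\]
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the unions of the rivals of $c$ at $v$ and at $v'$, respectively. They are disjoint, because $c$ is the only block containing both points. Let $C$ consist of all other players, including class $c$, and let $S$ be honest behavior. We check the conditions of Lemma~\ref{lemma:decor} for $f=F_{c,v}$ and $g=F_{c,v'}$, with their honest expectations as $x$ and $y$, and with $\delta=\lambda+2s\eta$. By symmetry it suffices to treat $f$. All changes below are measured from the honest execution.

The statistic $1-L_{b,v}+G_{b,v}$ indicates that $(b,v)$ gets one of its top $d$ items. If class $b$ is honest, its expectation falls by at most $\epsilon\le\eta$, while $\E[L_{b,v}]$ moves by at most $\eta$. So $\E[G_{b,v}]$ falls by at most $2\eta$. By Lemma~\ref{lemma:indep}, each of $\E[Z_v]$ and $\E[Z_{c,v}]$ moves by at most $2\eta$ when the classes in its product are honest.

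For (i), let $A$ be honest. By the definition of $F_{c,v}$, its expectation rises by at most $2\eta+2(s-1)\eta=2s\eta$.

For (ii), let $A$ and class $c$ be honest. By \eqref{eq:identity}, $\E[F_{c,v}-W_v]$ falls by at most $6\eta\le2s\eta$, from an honest value of at least $x_{c,v}-\lambda$. Since $W_v\ge0$, we get $\E[F_{c,v}]\ge x_{c,v}-\delta$.

Lemma~\ref{lemma:decor} now gives, in the honest execution,
\[
x_{c,v}\,x_{c,v'}\le\E[F_{c,v}F_{c,v'}]+(4r+4)\delta+\Pr[\tau>r].
\]
Since $Z_v\le Z_{c,v}$, identity \eqref{eq:identity} implies $F_{c,v}\le W_v+G_{c,v}$, and likewise for $v'$. In a stable assignment class $c$ has only one claimant, so $G_{c,v}G_{c,v'}=0$. Hence $F_{c,v}F_{c,v'}\le W_v+W_{v'}$, and the first term on the right is at most $2\lambda\le2\delta$.
\end{proof}

\begin{lemma}[Some Class Prevails Twice]
\label{lemma:lower}
There are a block $c$ and distinct points $v,v'\in c$ such that both $x_{c,v}$ and $x_{c,v'}$ are at least
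\[
\theta:=\frac1s\Bigl(\frac{q^{\lfloor s/d\rfloor}}{d^2}-\eta\Bigr).
\]
\end{lemma}

\begin{proof}
Let $j=\lfloor s/d\rfloor$, and note that $j+2\le s$. Fix a point $v$, and list its blocks as $c_1,\dots,c_s$ in non-increasing order of $x_{c,v}$. Consider the event that classes $c_1,\dots,c_j$ do not claim $v$, while $c_{j+1}$ and $c_{j+2}$ do. By Lemma~\ref{lemma:indep}, it has probability at least $q^j/d^2-\eta=s\theta$ in the honest execution.

On this event, $F_{c_i,v}=1$ for some $i>j$. Indeed, if $v$ goes to a claimant $(c_i,v)$, then $i>j$ and a rival's claim fails. If $v$ goes to no claimant, then $i=j+1$ works. Therefore $\sum_{i>j}x_{c_i,v}\ge s\theta$, and so $x_{c_{j+1},v}\ge\theta$.

Each point thus lies in at least $j+1>s/d$ blocks $c$ with $x_{c,v}\ge\theta$. This gives more than $|V|s/d=K$ such pairs $(c,v)$, and two of them share a block.
\end{proof}

\subsection{Stable Mechanisms with Strong Equal Treatment}

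Whenever $\theta\ge0$, Lemmas~\ref{lemma:upper} and~\ref{lemma:lower} combine to give
\begin{equation}
\label{eq:key}
\theta^2\le(4r+6)(\lambda+2s\eta)+\Pr[\tau>r].
\end{equation}
It remains to choose designs for which $\lambda$ is small.

\begin{proof}[Proof of Theorem~\ref{th:stable}(a)]
Take four points, with all six pairs as blocks. This is a $(2,3)$-design with $dK=12\le n$. In a stable assignment, class $\{v,v'\}$ claims $v$ or $v'$, so at most one point is unclaimed. As $m-n\ge1$, Lemma~\ref{lemma:claims} gives $\lambda=0$. Also $\theta=\frac13(\frac18-\eta)$.

In the exact case, \eqref{eq:key} says that $\Pr[\tau>r]\ge1/576$ for every $r$. This contradicts termination.

In the bounded case, either $\eta>1/16$, or $\theta\ge1/48$ and \eqref{eq:key} gives $6(4r+6)\eta\ge48^{-2}$. Either way $\eta=\Omega(1/r)$. Since $\eta=2\epsilon(4r+4)^2$, we get $\epsilon=\Omega(r^{-3})$, with an absolute constant.
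\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stable}(b)]
Let $n\ge125$, and let $s\ge5$ be the largest prime with $5s^2\le n$. By Bertrand's postulate, $s=\Theta(\sqrt n)$. Take $V=\{0,\dots,4\}\times\Z_s$, with the blocks
\[
\{(i,\alpha+i\beta):0\le i\le4\},\qquad\alpha,\beta\in\Z_s .
\]
Two points with different first coordinates determine $(\alpha,\beta)$, and two points with the same first coordinate share no block. So this is a $(5,s)$-design with $dK=5s^2\le n$.

We are in the exact case, with $q=4/5$ and $\theta\ge q^{s/5}/(25s)$. By Lemma~\ref{lemma:claims}, a stable assignment has $W_v=1$ only if some point is unclaimed. Lemma~\ref{lemma:indep} and a union bound give $\lambda\le5sq^s$.

We may assume that $\E[\tau]$ is finite. Put $r=\lceil2\E[\tau]/\theta^2\rceil$, so that $\Pr[\tau>r]\le\theta^2/2$ by Markov's inequality. Then \eqref{eq:key} gives $\theta^2/2\le(8\E[\tau]/\theta^2+10)\cdot5sq^s$. Using $\theta\le1$, we conclude that
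\[
8\,\E[\tau]+10\ \ge\ \frac{\theta^4}{10\,s\,q^s}\ \ge\ \frac{(5/4)^{s/5}}{10\cdot25^4\,s^5}\ =\ 2^{\Omega(\sqrt n)} .\qedhere
\]
\end{proof}

\begin{remark}[Efficiency of the Attacks]
Each attack in Lemma~\ref{lemma:decor} runs $S$ and the players' programs a constant number of times, and part~(a) nests the lemma to constant depth. So the bound $\epsilon=\Omega(r^{-3})$ also holds for polynomial-time protocols that are secure only against polynomial-time adversaries.
\end{remark}

\section{Achieving Maximin Security}
\label{sec:protocols}

\subsection{Random Priority against Fail-Stop Adversaries}

\noindent\textbf{Protocol Intuition.}
In a serial dictatorship, removing some players never hurts the others. So it is enough to draw a uniform order in which an abort cannot change the relative order of the remaining players. Sorting independent tickets has this property. To make the order exactly uniform with finite tickets, we use permutation-fair dice~\cite{FGHP23,GHR26}. The recursion below is the familiar one that concatenates all relabelled copies of a set of dice. We include its short proof.

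Identify $\N$ with $[n]$, and fix a total order on the permutations of $[n]$. A \emph{ticket of depth $0$} for label $i\in[n]$ is $i$ itself. A \emph{ticket of depth $k$} for label $i$ is a uniformly random permutation $\pi$, followed by a fresh ticket of depth $k-1$ for label $\pi(i)$. Tickets are compared lexicographically.

\begin{lemma}[Tickets Give a Uniform Order]
\label{lemma:tickets}
Tickets of the same depth for distinct labels are distinct. If at most $k+1$ players with distinct labels draw independent tickets of depth $k$, then their order is uniformly random.
\end{lemma}

\begin{proof}
If two tickets contain the same permutations, their last entries are the images of distinct labels under one bijection. This proves the first claim. For the second we use induction on $k$, the case $k=0$ being trivial.

First condition on all players having the same first permutation. That permutation is uniform, so the new labels form a uniformly random injection into $[n]$. The joint law of the tickets is then invariant under permuting the players, and the order is uniform.

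Now condition on the opposite event. Given the first permutations, each group of players sharing one has at most $k$ members, with distinct new labels. By induction, the groups are ordered internally in a uniform and independent way. So the players are sorted by their first permutations, with ties broken uniformly. The conditional law of the first permutations is invariant under permuting the players, so the order is again uniform.
\end{proof}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Ticket Protocol}
\begin{compactenum}
\item Each player $i$ broadcasts a ticket of depth $n-1$ for label $i$.
\item Order the players that sent a ticket by their tickets, and append the others in order of index.
\item Output the serial dictatorship for this order.
\end{compactenum}
\end{minipage}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{th:rp}(a)]
By Lemma~\ref{lemma:tickets}, the protocol realizes \RP. A ticket has $O(n^2\log n)$ bits.

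Fix all tickets, including those that are withheld, and any set $D$ of aborting players. Go through the players in ticket order. Let $R$ be the set of available items in the honest run, and let $R'$ be that set in the run that skips $D$. We claim that $R\subseteq R'$ throughout. The turn of a player in $D$ only shrinks $R$. Any other player takes its best items $z\in R$ and $z'\in R'$. Either $z'=z$ or $z'\notin R$, and in both cases the inclusion is preserved.

Thus every player outside $D$ gets an item at least as good as in the honest run. A fail-stop adversary does not affect the distribution of the tickets drawn, so the protocol is maximin secure.
\end{proof}

\subsection{Weak Equal Treatment against Byzantine Adversaries}

We use the tournament protocol (see~\cite{CCWS21} and~\cite[Lemma 3.2]{CWXX23}). With ideal commitments, it lets $k$ players elect one of themselves in $O(\log k)$ rounds, so that each honest participant wins with probability at least $1/k$ against a Byzantine adversary.

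\begin{proposition}[Weak Equal Treatment Is Achievable]
\label{prop:weak}
For all $m\ge n$, some ordinally efficient mechanism with weak equal treatment is realized by an $O(n\log n)$-round protocol that is maximin secure against Byzantine adversaries corrupting up to $n-1$ players.
\end{proposition}

\begin{proof}
Group the players into \emph{types} with identical orders, and process the types in a fixed order. A type with $k$ players receives as its \emph{bundle} its $k$ best items outside the earlier bundles. The items of the bundle are awarded from best to worst, each by a tournament among the type's unserved members.

An honest member always gets an item of its bundle. It misses the best $\ell$ of them with probability at most $\prod_{t=0}^{\ell-1}(1-\frac1{k-t})=1-\ell/k$, with equality in the honest execution. This gives maximin security and weak equal treatment.

Let $Q$ dominate the honest matrix $P$, and assume inductively that they agree on the earlier types. Those types then use up their bundles under $Q$. By dominance, the $k$ members of the next type are confined to their own bundle, and each has mass at least $\ell/k$ on its best $\ell$ items. These items have total mass at most $\ell$, so equality holds for every $\ell$. Hence $Q=P$.
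\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Against fail-stop adversaries, maximin security is compatible with random priority. Together with ordinal efficiency, however, it forces some player to be shut out of its top $\lfloor n/4\rfloor$ items when $m=n\ge4$. Against Byzantine adversaries, even stability conflicts with strong equal treatment. We proved this outright for $m>n\ge12$. For $m=n$ we proved only a lower bound of $2^{\Omega(\sqrt n)}$ on the expected number of rounds. Two questions remain.

\begin{compactitem}
\item For large $m=n$, can a protocol with sufficiently many rounds be stable, satisfy strong equal treatment and be maximin secure against Byzantine adversaries?
\item What is the least number of players in Theorem~\ref{th:stable}(a), and can its error bound be raised to $\Omega(1/r)$?
\end{compactitem}

\end{document}
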